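# A Complete Liveness Check for One-Way Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program can compute infinite data only if it has infinite derivations. Komendantskaya, Johann and Schmidt call a program *existentially live* if some query has such a derivation, and *observationally productive* if, in addition, all of its term-matching derivations terminate. Termination provers address the second condition. The first is undecidable in general.

We prove that existential liveness is decidable for *one-way* programs. These may use numerals without restriction. Their recursive calls must match all other data linearly, and no strongly connected part of their data flow may both grow and shrink such data. The class is Turing-complete, and admits existential variables, non-linear recursion, accumulators, and nested lists and trees. Every live one-way program has an infinite derivation that repeats a fixed finite sequence of calls. Deciding liveness is Ackermann-complete, and $\mathbf F_{d+2}$-complete for $d\ge1$ levels of nested data. Decidability survives the addition of one stack over a finite alphabet, but not of two.

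Hence observational productivity is decidable for one-way programs whose term-matching derivations are known to terminate. We also obtain an exact productivity check for programs with output arguments, provided their unguarded calls are one-way and pass the output on unchanged.

## 1 Introduction

Coinductive programming gives a meaning to computations that never finish. In logic programming (LP), an infinite SLD-derivation may instantiate its query further and further, and so compute an infinite term in the limit [14]. Before reading a program in this way, one needs to know whether it has an infinite derivation at all.

**Example 1 (A live program).** The program $P_1$ consists of the clause

`from(X, scons(X,Y)) ← from(s(X), Y)`

For the query `from(0,Y)` it computes the stream of natural numbers. No atom is ever repeated, and the answer is an irrational term. The sequence of *clauses* used is nevertheless periodic.

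Komendantskaya, Johann and Schmidt [12] divide productivity into two properties. A program is *universally observable* if all its rewriting derivations, which use matching in place of unification, are finite. It is *existentially live* if some atom has an infinite derivation. It is *observationally productive* if it has both properties. We use the SLD form of liveness from the introduction of [12]: any atom may be selected at each step, and fairness is not required.

As [12] points out, universal observability is the kind of property that termination provers establish, whereas liveness calls for a new method. The method proposed there watches the patterns that a derivation consumes and produces, and reports liveness when a pattern recurs. However, a recurring pattern is not enough.

**Example 2 (A recurring pattern without liveness).** The program $P_2$ consists of the clause

`p(f(X), a, Y1, Y2, Y3, Y4) ← p(X, Y1, Y2, Y3, Y4, b)`

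From the most general query, every step produces and consumes one `f`. After five steps the constant `b` reaches the second argument, so no derivation has six steps. Yet $P_2$ satisfies the hypotheses of the liveness criterion in [12, Corollary 1]; see Appendix A.

No computable criterion is exact for all programs. Two arguments used as stacks can hold the tape of a Turing machine, and liveness then becomes Hooper's undecidable immortality problem [10]. A stack, though, is a rather special use of an argument, since the same data is both built up and taken apart. Many programs keep these two activities separate.

**Example 3 (One-way data flow).** The program $P_3$ reverses a list over and over:

0. `rev([X|Xs], Ys) ← rev(Xs, [X|Ys])`
1. `rev(nil, Ys) ← rev(Ys, nil)`

Lists grow in the second argument, move to the first, and shrink there. Their elements return to the second argument, but their tails never do.

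We call such programs *one-way*; the definition is in Section 2. They include $P_1$, $P_2$, $P_3$, and the clauses of all nine numbered programs of [12]. They also include every program whose only non-constant function symbol is the successor, and hence all counter machines. Our results are as follows.

1. A one-way program is existentially live if and only if it has a periodic infinite derivation, and this is decidable (Theorem 1). The same holds with one additional stack over a finite alphabet (Theorem 2).
2. Liveness of one-way programs is Ackermann-complete. With $d\ge1$ levels of data above the numerals it is $\mathbf F_{d+2}$-complete, and so Tower-complete for $d=1$ (Theorem 3).
3. Dropping either of the two conditions that define one-way programs makes liveness undecidable (Proposition 2).
4. Observational productivity is decidable for universally observable one-way programs. Productivity of an output argument is decidable when the calls that do not guard the output pass it on unchanged and form a one-way program (Corollaries 1 and 2).

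Decidability is compatible with Turing-completeness because liveness asks about *some* query, and an unbound variable can play the part of an infinite datum. For a given query, non-termination remains undecidable.

Section 2 defines the class. Section 3 introduces a pumping principle and treats numerals. Section 4 removes the other data one level at a time. Section 5 gives the lower bounds. Sections 6 and 7 discuss related work and applications, and Section 8 concludes. Proofs omitted from the text are in Appendix A.

## 2 Flow Graphs on Arguments

We use the standard notions of definite program, most general unifier (mgu) and SLD-derivation [14]. Terms are finite unless we say otherwise, and unification includes the occurs check. A *factor* of a word is a non-empty contiguous subword.

**Definition 1 (Call, run, feasible word).** The *calls* of a clause $H\gets B_1,\dots,B_n$ are the binary clauses $H\gets B_i$. A call is *recursive* if it lies on a cycle of the predicate dependency graph. We write $C_P$ for the set of recursive calls of $P$.

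Let $C$ be a finite set of calls. A *run* of a word $c_1\cdots c_n$ over $C$ is a sequence of atoms $G_0,\dots,G_n$ in which each $G_{t-1}\gets G_t$ is an instance of $c_t$. A word is *feasible* if it has a run, and $\mathrm{Feas}(C)$ is the set of non-empty feasible words. An infinite word is feasible if all its finite prefixes are.

We treat calls as named letters, so a transformation of calls keeps the alphabet unchanged. We write $|C|$ for the number of symbol occurrences in $C$. The language $\mathrm{Feas}(C)$ is closed under factors. Membership is decided by renaming the letters of a word apart and unifying each body with the next head, simultaneously.

**Lemma 1 (Liveness is a property of words).** *The following are equivalent: $P$ is existentially live; $\mathrm{Feas}(C_P)$ is infinite; some infinite word over $C_P$ is feasible.*

To tell a list from its elements we assign levels to data. A *place* is a pair $(f,i)$, where $f$ is a function or predicate symbol and $i$ is one of its argument positions.

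**Definition 2 (Levelling).** A *levelling* of $C$ assigns a natural number to each variable, function symbol and place. A term has the level of its outermost symbol. We require that:

1. every term in $C$ has the level of the place that it fills;
2. the places of a function symbol have at most the level of that symbol;
3. every function symbol of level $0$ is a constant, except for at most one unary symbol, written $\mathtt s$.

The greatest level used is the *height*. Terms of level $0$ are *numerals*.

Every $C$ has a levelling, since everything can be given level $1$. Levellings do not restrict queries. Because mgus respect levels, every feasible word has a run that respects levels, and we consider only such runs.

A *port* is a place of positive level that belongs to a predicate, or to a function symbol of strictly higher level. The path from the root of an atom to an occurrence of a variable of level $\ell>0$ passes through exactly one port of level $\ell$. This is the port of the occurrence. The *depth* of the occurrence is the number of function symbols on the path below that port.

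**Definition 3 (Flow graph).** The *flow graph* has the ports as its vertices. For each call and each variable of positive level, it has an edge from the port of each head occurrence to the port of each body occurrence. The *weight* of the edge is the depth in the body minus the depth in the head.

**Definition 4 (One-way program).** A levelled set of calls is *one-way* if:

1. no variable of positive level occurs twice in a head; and
2. no strongly connected component of the flow graph contains both a cycle of positive weight and a cycle of negative weight.

A program $P$ is *one-way of height $d$* if $C_P$ is one-way under some levelling of height at most $d$.

Bodies may repeat variables of any level, and may contain *existential* variables, that is, variables absent from the head. Only the relative order of the positive levels matters. We may therefore assume $d\le|C_P|$, and membership in the class is decidable.

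**Example 4 (Flow graphs).** In $P_3$, give lists level $1$ and elements level $0$. There is a loop of weight $-1$ at $(\mathtt{rev},1)$, a loop of weight $+1$ at $(\mathtt{rev},2)$, and an edge from the latter port to the former. So $P_3$ is one-way of height $1$. The same holds for $P_1$, whose repeated head variable is a numeral. The program $P_2$ has height $0$.

## 3 Stable Words: Loop Checks for Numerals

We will show that every long enough feasible word has a factor that can be repeated forever. For the induction to work, repeating this factor must create no new short factors.

**Definition 5 (Loop).** Let $\mathcal L$ be a factor-closed language and $m\ge1$. An *$m$-loop* of $w$ for $\mathcal L$ is a factor $v$ of $w$ such that every power of $v$ is in $\mathcal L$, and every factor of length at most $m$ of such a power is a factor of $w$.

We write $\lambda(\mathcal L,m)$ for the least $n\ge 1$ such that every word of length $n$ in $\mathcal L$ has an $m$-loop, and put $\lambda(\mathcal L,m)=\infty$ if there is no such $n$.

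Longer words of $\mathcal L$ then have $m$-loops as well. We find loops by measuring how much information passes through a word.

**Definition 6 (Rank, stable word).** A *rank function* on $\mathcal L$ is a map $\rho:\mathcal L\to\{0,\dots,K\}$ such that $\rho(w)\le\rho(u)$ whenever $u$ is a factor of $w$. A word of length greater than $L$, not necessarily in $\mathcal L$, is *$L$-stable* if all its factors of lengths $L$ and $L+1$ are in $\mathcal L$ and have the same rank.

**Lemma 2 (Transfer of loops).** *Let $\mathcal L$ have a rank function bounded by $K$. Suppose that for each $L\ge1$ there is a factor-closed language $\mathcal L_L\supseteq\mathcal L$ whose $L$-stable words all belong to $\mathcal L$. If $m\le M_0<\dots<M_{K+1}$ and*
$$M_{j+1}\ge\lambda(\mathcal L_{M_j},\,M_j+1)\qquad(0\le j\le K),$$
*then $\lambda(\mathcal L,m)\le M_{K+1}$.*

Thus we may replace a program by simpler over-approximations, as long as these are exact on stable words.

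A feasible word $w$ has a *resolvent* $[w]=(H\gets B)$, obtained by applying the mgu of its equations to its first head and last body. The pairs of endpoints of runs of $w$ are exactly the instances of $[w]$. At height $0$, let $\rho(w)$ be the number of variables common to $H$ and $B$.

**Lemma 3 (Gluing at constant rank).** *If $C$ has height $0$, then $\rho$ is a rank function on $\mathrm{Feas}(C)$ bounded by $|C|$. If $xu$ and $uy$ are feasible and have the same rank as $u$, then $xuy$ is feasible and has that rank. In particular, every $L$-stable word is feasible.*

**Proposition 1 (Loops for numerals).** *If $C$ has height $0$, then $\lambda(\mathrm{Feas}(C),m)$ is bounded by an elementary function of $|C|+m$.*

## 4 Flattening: Liveness Checks for One-Way Programs

Let $C$ be one-way of height $d\ge1$. We call symbols, variables and places of level $d$ *top*. We will approximate $C$ by recording top data only down to some depth $D$, with a separate argument for each recorded position.

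We first arrange that **no top variable is existential**. Give every predicate a new top argument, and take a new binary top symbol $g$ with two top places. In a call with existential top variables $Y_1,\dots,Y_n$, fill the new argument with $g(Y_1,\dots g(Y_n,S)\dots)$ in the head and with $S$ in the body, where $S$ is new.

This leaves the feasible words unchanged, since the new argument of a run can be filled in backwards from its end. Edges into new ports come only from new ports and have non-positive weight, so the set remains one-way. Its size grows linearly.

An *address* of a predicate $p$ is a sequence of places
$$\alpha=(p,i_0)(f_1,i_1)\cdots(f_n,i_n),\qquad n\ge0,$$
in which each $f_j$ is a top symbol and all places except possibly the last are top. Its *depth* is $|\alpha|=n$, and its level is that of its last place. If the symbols of an atom $G$ agree with those along $\alpha$, we write $G|_\alpha$ for the subterm reached. Otherwise $G|_\alpha$ is undefined. Fix $h\ge1$ bounding the depths of all addresses defined in atoms of $C$.

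**Definition 7 (Flattening).** Introduce a constant $\hat f$ of level $0$ for each top symbol $f$. For the head or body $G$ of a call, and an address $\alpha$ of its predicate, put
$$
G[\alpha]=\begin{cases}
X_\gamma&\text{if }\alpha=\alpha_0\gamma\text{ and }G|_{\alpha_0}\text{ is the top variable }X,\\
\hat f&\text{if }G|_\alpha\text{ begins with the top symbol }f,\\
G|_\alpha&\text{if }G|_\alpha\text{ is defined and has level below }d,\\
\text{a variable used nowhere else}&\text{otherwise.}
\end{cases}
$$
Here $\gamma$ may be empty, and the $X_\gamma$ are new variables. For $h\le D\le\infty$, the *flattening* $C^D$ replaces each atom $G=p(\dots)$ of $C$ by $p^D(G[\alpha]:|\alpha|\le D)$. The place indexed by $\alpha$ has level $0$ if $\alpha$ has level $d$, and otherwise has the level of $\alpha$.

The set $C^\infty$, whose predicates may have infinitely many arguments, is used only in proofs.

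**Lemma 4 (Flattening lowers the height).** *For finite $D\ge h$, the set $C^D$ is one-way of height less than $d$, and*
$$\mathrm{Feas}(C)=\mathrm{Feas}(C^\infty)\subseteq\mathrm{Feas}(C^D).$$

The flattening of $P_3$ keeps the first $D$ elements of each list. It forgets an element that is pushed too deep, and guesses an element that comes back into view. In general such guesses may be wrong, however large $D$ is. The central fact of this paper is that on stable words they can be made consistent.

**Lemma 5 (Flattening is exact on stable words).** *There are a rank function on $\mathrm{Feas}(C)$, bounded by some $K$, and numbers $D(L)\ge h$, such that every $L$-stable word of $\mathrm{Feas}(C^{D(L)})$ belongs to $\mathrm{Feas}(C)$. Both $K$ and $D(L)$ are computable. They are bounded by elementary functions of $|C|$ and of $|C|+L$, respectively, that do not depend on $d$.*

The proof traces positions backwards through a run. The rank counts the independent sources of data that are still being read at the end of a word. While it is constant, a trace either stays shallow or joins one of these sources, and distinct traces within the sources never merge. Any conflict between two clause patterns is therefore visible at bounded depth.

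Let $F_0(x)=x+1$ and $F_{i+1}(x)=F_i^{x+1}(x)$ be the fast-growing functions, where exponents denote iteration.

**Theorem 1 (Existential liveness is decidable for one-way programs).** *There is an elementary function $E$ such that, for every one-way program $P$ of height $d$, the following are equivalent:*

1. *$P$ is existentially live;*
2. *some word over $C_P$ of length $F_{d+2}(E(|C_P|+1))$ is feasible;*
3. *$P$ has an infinite derivation that follows a periodic word $vvv\cdots$ of calls.*

*Proof.* Every elementary function is bounded by an iterate of $F_2$. So we can choose $E_0=F_2^e$, independently of $C$ and $d$, such that $E_0$ dominates the bound of Proposition 1 and, in Lemma 5,
$$K+1\le E_0(|C|),\qquad |C^{D(L)}|+L+1\le E_0(L)\quad\text{for }L\ge|C|.$$
Since $F_2(y)\ge2y$, there is an $a>e$ such that $E=F_2^{a-1}$ satisfies $E(x)\ge(a+e)E_0(x)$ for all $x$.

We prove by induction on $d$ that every one-way $C$ of height at most $d$ satisfies
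$$\lambda(\mathrm{Feas}(C),m)\le F_{d+2}(E(x))\le F_{d+2}^{a}(x),\qquad\text{where }x=|C|+m.\tag{1}$$
The second inequality is immediate, and Proposition 1 gives the first for $d=0$.

For $d\ge1$, put $\mathcal L_L=\mathrm{Feas}(C^{D(L)})$, $M_0=x$ and $M_{j+1}=F_{d+1}^{a+e}(M_j)$. By Lemma 4 and the induction hypothesis,
$$\lambda(\mathcal L_{M_j},M_j+1)\le F_{d+1}^a(E_0(M_j))\le M_{j+1}.$$
Lemmas 4 and 5 supply the other hypotheses of Lemma 2. Hence
$$\lambda(\mathrm{Feas}(C),m)\le F_{d+1}^{(a+e)(K+1)}(x)\le F_{d+1}^{E(x)}(E(x))\le F_{d+2}(E(x)).$$

Statement 1 implies statement 2 by Lemma 1. Given statement 2, inequality (1) with $m=1$ yields a word $v$ all of whose powers are feasible. As in the proof of Lemma 1, some derivation then follows $vvv\cdots$. Finally, statement 3 implies statement 1. ∎

The check itself is simple: test all words of the length in statement 2 by unification. A feasible word proves liveness, and the absence of one refutes it.

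A limited amount of two-way flow can be added. Suppose that every predicate has a distinguished argument. We call this argument a *stack* if, in each recursive call, it has the form $f_1(\cdots f_i(S)\cdots)$ in the head and $g_1(\cdots g_j(S)\cdots)$ in the body. Here $i,j\ge0$, the symbols are unary, and $S$ occurs nowhere else in the call.

**Theorem 2 (One stack preserves decidability).** *Existential liveness is decidable for programs that become one-way when one stack argument is deleted. Every live program of this kind has a periodic infinite derivation.*

## 5 Clocks: The Cost and the Limits of Liveness Checks

We use the fast-growing complexity classes of Schmitz [19]. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$, where $p$ belongs to a lower level of the extended Grzegorczyk hierarchy. Hardness refers to reductions in these lower levels. In particular, Tower is $\mathbf F_3$ with elementary reductions, and Ackermann is $\mathbf F_\omega$ with primitive recursive reductions.

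A reduction to liveness has no control over the query, so it cannot initialise anything. We therefore build clocks that settle to the right period from every initial state.

Call the $1$s of an infinite bit sequence *ticks*. The sequence has *period* $n\ge 1$ if it has infinitely many ticks and, from some point on, consecutive ticks are exactly $n$ steps apart.

**Definition 8 (Divider).** An *$f$-divider* is a one-way set of calls on a single predicate, without existential variables, in which each call is labelled with an input bit and an output bit. We require that:

1. there is a non-empty set of ground atoms, called *good*, such that for every good atom and every input bit, some call with that input leads to a good atom;
2. every feasible infinite word whose input has period $n$ has output of period $f(n)$.

**Lemma 6 (One more level iterates a divider).** *Let $f_0(n)=2n$ and $f_{d+1}(n)=2n\cdot f_d^{\,n}(1)$. An $f_d$-divider of height $d$ can be constructed in time elementary in $d$.*

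**Theorem 3 (Complexity of liveness).** *Existential liveness of one-way programs is Ackermann-complete. For each fixed height $d\ge1$, it is $\mathbf F_{d+2}$-complete. The lower bounds hold for binary programs without existential variables in which one fixed argument is $\mathtt s(Z)$ in every head and $Z$ in every body.*

The programs in the last sentence are visibly universally observable. The whole cost therefore comes from liveness.

**Proposition 2 (Limits of decidability).**

1. *Existential liveness is undecidable for programs with linear heads whose only arguments are two stacks.*
2. *It is undecidable for programs with no function symbols in their bodies, and hence for programs that satisfy only Condition 2 of Definition 4.*
3. *At height $0$, both universal observability and non-termination of a given ground query are undecidable.*

## 6 Related Work: Non-termination in LP and Mortality of Machines

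Existential liveness and observational productivity come from [12]. Coinductive LP [20] closes derivations when it finds unifiable atoms. Komendantskaya and Li [13] combine loop detection with observational productivity to certify infinite answers. Non-termination inference, as developed by Payet and Mesnard [17] and extended to non-looping behaviour by Payet [16], provides sufficient conditions for general programs. The reduction to binary clauses in Lemma 1 is a simple form of a standard idea [5].

Exact results are known for restricted classes. Weighted graphs were used to analyse a single binary clause by De Schreye, Verschaetse and Bruynooghe [6] and by Devienne [7]. For one such clause, termination is decidable for linear goals [7] and undecidable for arbitrary goals [8].

The closest results known to us concern *nilpotency* of sets of binary clauses, which is finiteness of $\mathrm{Feas}(C)$. Aubert, Bagnol, Pistone and Seiller treat balanced clauses, in which all occurrences of a variable have the same depth [1]. Aubert, Bagnol and Seiller add one stack, and prove that a set of stack operations is nilpotent exactly when it has no cycle [2, Theorem II.25]. The stack argument in our proof of Theorem 2 is a variant of that fact. These classes characterise logarithmic space and polynomial time, respectively, whereas one-way programs are Turing-complete. Balanced clauses and single clauses may have non-linear heads that we exclude, so the classes are not nested.

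For machines, finiteness of $\mathrm{Feas}(C)$ corresponds to *uniform mortality*. This is undecidable for Turing machines [10] and decidable for two-counter machines; see Dudenhefner [9], and also Kari and Ollinger [11]. Our height $0$ extends the counter case to copying, equality tests and existential variables. We know of no earlier counterpart to Lemma 5 or Theorem 3.

Several ingredients have familiar sources. Flow graphs resemble size-change graphs with difference constraints [3]. Passing to products of minimal rank is a standard device in semigroup theory, and the recurrence in Lemma 2 is reminiscent of Rackoff's argument [18]. Dividers follow the tradition of yardstick constructions [21], with the added requirement, met in a different way by Hooper, of working from every configuration.

## 7 Applications

The first application is to the problem posed in [12]. It follows directly from Theorems 1 and 3.

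**Corollary 1 (Observational productivity).** *For one-way programs that are promised to be universally observable, observational productivity is decidable and Ackermann-complete.*

By Proposition 2, the promise cannot itself be decided. Once a termination prover has certified it, no further approximation is needed.

The second application concerns the terms computed at infinity, and needs no such promise. Suppose that each predicate has a distinguished *output* argument. A call is *guarded* if the output of its body is a proper subterm of the output of its head. It is *silent* if both outputs are the same variable, and that variable occurs nowhere else in the call. A program is *output-productive* if every infinite derivation from an atom instantiates the output of that atom to terms of unbounded depth.

**Corollary 2 (An exact productivity check).** *Suppose that every call of $P$ is guarded or silent. Let $P^\circ$ consist of the silent calls with their outputs deleted. Then $P$ is output-productive if and only if $P^\circ$ is not existentially live. When $P^\circ$ is one-way, output-productivity is decidable and Ackermann-complete.*

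*Proof.* If $P^\circ$ is live, follow a feasible infinite word of silent calls from a most general atom of $P$. The output is only ever unified with variables, so $P$ is not output-productive.

Suppose that $P^\circ$ is not live. As in the proof of Lemma 1, an infinite derivation of $P$ has an infinite branch of calls. This branch cannot end in silent calls only. After $j$ of its guarded calls, the output of the query has depth at least $j$. So $P$ is output-productive.

The upper bound follows from Theorem 3. For hardness, add a silent output to the programs of that theorem, and note that Ackermann is closed under complement. ∎

The guarded calls in Corollary 2 are subject to no other restriction. Where a syntactic guardedness check rejects every silent cycle, this check accepts exactly the programs whose silent calls cannot continue forever.

## 8 Conclusions

The liveness check of [12] rests on the idea that infinite behaviour should show itself through repetition. We have proved that this idea is correct for a Turing-complete class of programs, provided that what repeats is a whole feasible sequence of calls. This gives a decision procedure for existential liveness of one-way programs and determines its complexity: each level of nested data costs one level of the fast-growing hierarchy.

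We have not implemented the procedure, and its worst-case bound is not practical. The rank functions do suggest a search guided by stable words, whose behaviour on ordinary programs remains to be studied.

## References

1. C. Aubert, M. Bagnol, P. Pistone and T. Seiller. Logic programming and logarithmic space. In *APLAS*, 2014.
2. C. Aubert, M. Bagnol and T. Seiller. Memoization for unary logic programming: characterizing PTIME. arXiv:1501.05104, 2015.
3. A. M. Ben-Amram. Size-change termination with difference constraints. *ACM TOPLAS*, 30(3), 2008.
4. V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *TCS*, 255, 2001.
5. M. Codish and C. Taboch. A semantic basis for the termination analysis of logic programs. *Journal of Logic Programming*, 41(1), 1999.
6. D. De Schreye, K. Verschaetse and M. Bruynooghe. A practical technique for detecting non-terminating queries for a restricted class of Horn clauses, using directed, weighted graphs. In *ICLP*, 1990.
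7. P. Devienne. Weighted graphs: a tool for studying the halting problem and time complexity in term rewriting systems and logic programming. *TCS*, 75, 1990.
8. P. Devienne, P. Lebègue and J.-C. Routier. Halting problem of one binary Horn clause is undecidable. In *STACS*, 1993.
9. A. Dudenhefner. Certified decision procedures for two-counter machines. In *FSCD*, 2022.
10. P. K. Hooper. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, 31(2), 1966.
11. J. Kari and N. Ollinger. Periodicity and immortality in reversible computing. In *MFCS*, 2008.
12. E. Komendantskaya, P. Johann and M. Schmidt. A productivity checker for logic programming. In *LOPSTR*, 2016. We refer to the arXiv version of August 2016.
13. E. Komendantskaya and Y. Li. Productive corecursion in logic programming. *TPLP*, 17(5–6), 2017.
14. J. W. Lloyd. *Foundations of Logic Programming*. Springer, 2nd edition, 1987.
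15. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
16. É. Payet. Non-termination of logic programs using patterns. arXiv:2507.09390, 2025.
17. É. Payet and F. Mesnard. Nontermination inference of logic programs. *ACM TOPLAS*, 28(2), 2006.
18. C. Rackoff. The covering and boundedness problems for vector addition systems. *TCS*, 6, 1978.
19. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM TOCT*, 8(1), 2016. arXiv:1312.5686.
20. L. Simon, A. Bansal, A. Mallya and G. Gupta. Co-logic programming: extending logic programming with coinduction. In *ICALP*, 2007.
21. L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

## Appendix A. Proofs

### Proof of Lemma 1: Liveness is a property of words

Arrange the atoms of an infinite derivation in a tree, where the children of an atom are the body atoms introduced when it is resolved. By König's lemma this tree has an infinite branch, which spells an infinite word of calls. Applying the accumulated mgus to any finite part of the branch gives a run. A non-recursive call occurs at most once on the branch, so some suffix is a feasible infinite word over $C_P$.

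Conversely, given a feasible infinite word, start from the most general atom for its first head. At each step, use the clause and select the body atom named by the current call. The equations of every prefix are unifiable, so no step fails.

Finally, a prefix-closed language over a finite alphabet is infinite exactly when it contains all prefixes of some infinite word, again by König's lemma. ∎

### Proof of Lemma 2: Transfer of loops

Let $w\in\mathcal L$ have length $M_{K+1}$, and let $r_j$ be the greatest rank of a factor of $w$ of length $M_j$. Then
$$K\ge r_0\ge\dots\ge r_{K+1}\ge0,$$
so $r_j=r_{j+1}$ for some $j$. Put $L=M_j$, and choose a factor $w'$ of length $M_{j+1}$ and rank $r_j$.

A factor of $w'$ of length $L$ or $L+1$ has rank at least $\rho(w')=r_j$. It also has rank at most $r_j$, because it contains a factor of length $L$. So $w'$ is $L$-stable.

Since $w'\in\mathcal L_L$, it has an $(L+1)$-loop $v$ for $\mathcal L_L$. All sufficiently long powers of $v$ are $L$-stable and belong to $\mathcal L_L$, so they belong to $\mathcal L$. By closure under factors, all powers do. As $m\le L$, the word $v$ is an $m$-loop of $w$ for $\mathcal L$. ∎

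### Proof of Lemma 3: Gluing at constant rank

Let $[x]=(H'\gets B')$, $[u]=(H\gets B)$ and $[y]=(H''\gets B'')$ be renamed apart, and let $Z_1,\dots,Z_r$ be the variables common to $H$ and $B$. A numeral contains at most one variable, so $r\le|C|$.

Suppose that $xu$ is feasible. Let $\sigma$ be an mgu of $B'=H$, defined on the variables of $[x]$ and $H$, with values in fresh variables. Then $[xu]=(\sigma H'\gets\sigma B)$. Every variable common to these two atoms occurs in some $\sigma Z_i$. Hence $\rho(xu)\le r$. Equality forces
$$\sigma Z_i=\mathtt s^{a_i}(U_i),$$
where the $U_i$ are distinct variables that all occur in $\sigma H'$.

Symmetrically, suppose that $uy$ is feasible. Let $\tau$ be an mgu of $B=H''$, defined on the variables of $B$ and $[y]$, with values in other fresh variables. Then $\rho(uy)\le r$. Equality forces $\tau Z_i=\mathtt s^{b_i}(V_i)$, where the $V_i$ are distinct and all occur in $\tau B''$. The two inequalities show that $\rho$ is a rank function.

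Assume that both equalities hold. The domains of $\sigma$ and $\tau$ meet only in the $Z_i$. Solving $B'=H$ and $B=H''$ together therefore amounts to solving
$$\mathtt s^{a_i}(U_i)=\mathtt s^{b_i}(V_i)\qquad(1\le i\le r).$$
These equations involve $2r$ distinct variables. Each is solved most generally by binding one of its variables to an iterated successor of the other. So $xuy$ is feasible, and its resolvent has exactly $r$ common variables.

For the last assertion, extend a prefix of an $L$-stable word one letter at a time, taking $u$ to be the last $L$ letters of the prefix. ∎

### Proof of Proposition 1: Loops for numerals

Put $N=|C|$. The equations of a word of length $L$ contain at most $NL$ successors. Each equation between arguments fixes the offset between two variables or constants. Summing offsets along simple paths shows that the mgu binds each variable to a numeral with at most $NL$ successors.

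A resolvent thus has at most $2N$ arguments. Each has at most $2NL$ successors, applied to one of at most $2N$ variables or $N$ constants. Up to renaming, there are at most $(3NL)^{6N}$ such resolvents. Define
$$L_0=m,\qquad L_{j+1}=L_j\bigl(N^m(3NL_j)^{6N}+1\bigr).$$
The number $L_{N+1}$ is at most doubly exponential in a polynomial of $N+m$.

Let $w_{N+1}$ be feasible and of length $L_{N+1}$. For $j=N,\dots,0$, cut $w_{j+1}$ into blocks of length $L_j$. Two blocks have the same resolvent and the same first $m$ letters. Let $w_j$ be the earlier of the two.

The ranks of $w_0,\dots,w_{N+1}$ are non-increasing and lie in $\{0,\dots,N\}$. So $\rho(w_j)=\rho(w_{j+1})=r$ for some $j$. Let $u=w_j$, and let $uxu'$ be the factor of $w_{j+1}$ that runs from $u$ to its matching block $u'$, where $x$ may be empty. This factor has rank $r$.

Since $[u]=[u']$, the word $uxu$ is also feasible of rank $r$. By Lemma 3 and induction, so is $(ux)^nu$ for every $n$. Every factor of length at most $m$ of a power of $ux$ occurs in $uxu'$, because $u$ and $u'$ have the same first $m$ letters. So $ux$ is an $m$-loop. ∎

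### Proof of Lemma 4: Flattening lowers the height

**The flattening is one-way.** No symbol or place of level $d$ remains. A top variable $X$ occurs once in its head, so each $X_\gamma$ occurs at most once in the flattened head. The old variables of lower level keep their numbers of occurrences. This gives Condition 1 of Definition 4.

Map each port of $C^D$ that is indexed by an address $\alpha$ to the last place of $\alpha$, which is a port of $C$. Map the other ports to themselves. An edge due to an old variable is mapped to an edge of the same weight. An edge due to some $X_\gamma$ of positive level has weight $0$, and both its ends are mapped to the last place of $\gamma$.

Thus each component is mapped into a component, and each closed walk is mapped to a possibly empty closed walk of the same weight. A closed walk of non-zero weight contains a cycle of the same sign. This gives Condition 2.

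**From $C$ to $C^\infty$ and $C^D$.** Fix a default variable $\bot$ of each level. For an atom $G$ of a run, let $G\langle\alpha\rangle$ be $\hat f$ if $G|_\alpha$ begins with a top symbol $f$. Let it be $G|_\alpha$ if this is defined and of lower level, and $\bot$ otherwise. Use the same notation for top terms and suffixes $\gamma$ of addresses.

Suppose that a step of a run instantiates its call by $\theta$. Keep $\theta$ on the variables of lower level, send $X_\gamma$ to $(\theta X)\langle\gamma\rangle$, and send the remaining new variables to $\bot$. This shows that the families $G_t\langle\cdot\rangle$ form a run for $C^\infty$. Deleting arguments gives a run for $C^D$.

**From $C^\infty$ to $C$.** A family $(y_\gamma)$ of finite terms, indexed by suffixes of addresses, can be read as a possibly infinite top term. If $y_\epsilon$ is not of the form $\hat f$, read $\bot$. If $y_\epsilon=\hat f$, read a term with root $f$. Its $i$th argument is $y_{(f,i)}$ when $(f,i)$ has lower level, and is read recursively from $(y_{(f,i)\gamma})_\gamma$ when $(f,i)$ is top. Families indexed by full addresses are read as atoms in the same way.

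Read a run of $c_1\cdots c_n$ for $C^\infty$ as atoms $G_0,\dots,G_n$. Each $G_{t-1}\gets G_t$ is an instance of $c_t$, in which a top variable $X$ takes the term read from the values of the $X_\gamma$. It remains to make these atoms finite.

Put $M=(n+1)h+1$. Obtain a finite atom $G'_0$ from $G_0$ by replacing all top subterms at depth $M$ by $\bot$. We construct finite atoms $G'_t$ such that
$$G'_t\langle\alpha\rangle=G_t\langle\alpha\rangle\qquad\text{whenever }|\alpha|<M-th.$$
Given $G'_{t-1}$, this agreement covers all addresses defined in the head of $c_t$. No top variable is repeated in that head. So $G'_{t-1}$ matches it, with the old values for the variables of lower level.

Let $G'_t$ be the corresponding instance of the body, again with the old values for existential variables. The call changes the depth of copied data by at most $h$, so the required agreement holds for $t$. The atoms $G'_t$ form a run. ∎

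### Proof of Lemma 5: Flattening is exact on stable words

**Step 1: cells.** Let $w=c_1\cdots c_n$, with $c_t=(H_t\gets B_t)$, have a run for $C^D$. A *cell* is a pair $(t,\alpha)$, where $0\le t\le n$ and $\alpha$ is an address, of any depth, of the predicate at time $t$. The cell is *shallow* if $|\alpha|\le h$.

The cell $(t-1,\alpha)$ is the *parent* of $(t,\beta)$ if $H_t[\alpha]$ and $B_t[\beta]$ are the same variable $X_\gamma$. Heads are linear in top variables, so a cell has at most one parent, and the cells form a forest. All addresses in one tree have the same level. It suffices to prove the following statement.

> (∗) Any two shallow cells in the same tree are joined by a path of cells of depth at most $D$.

Indeed, the run gives a value to every cell of depth at most $D$, and gives equal values to a parent and a child that both have depth at most $D$. By (∗), all shallow cells of a tree have the same value. Give this value to the whole tree, and give $\bot$ to trees without shallow cells.

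The new values form a run for $C^\infty$. The second and third cases of Definition 7 concern only shallow cells, whose values have not changed. The first case asks only that children agree with their parents, since no top variable is existential. The fourth case asks nothing. So $w\in\mathrm{Feas}(C)$ by Lemma 4.

A cell whose address begins with a place of lower level is isolated, and we ignore such cells. Every other address begins with a top port, which we call its port. If $(t-1,\alpha)$ is the parent of $(t,\beta)$, the flow graph has an edge from the port of $\alpha$ to the port of $\beta$. Its weight is $|\beta|-|\alpha|$, which lies in $[-h,h]$.

**Step 2: the rank function.** Let $k$ be the number of top ports. Edges join only ports of equal level. Call a component of top ports *consuming* if it has no positive cycle. By Definition 4, the other components have no negative cycle.

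For a port $p$ in a consuming component, let $\pi(p)$ be $h$ plus the greatest weight of a possibly empty walk that stays in the component and ends at $p$. Then $h\le\pi(p)\le kh$. An edge from $p$ to $q$ of weight $e$ within the component satisfies $\pi(q)\ge\pi(p)+e$.

The *excess* of an address $\alpha$ with such a port $p$ is $|\alpha|-\pi(p)$. The last inequality says that, within a consuming component, a parent has at least the excess of its child.

A *pointer* is an address of excess $0$. An address $\alpha$ of non-negative excess has a unique prefix $\mathrm{ptr}(\alpha)$ that is a pointer. Let $K$ be the number of pointers. Their depth is at most $kh$, so $K$ is elementary in $|C|$.

For a call $c=(H\gets B)$, define a partial function $\psi_c$ on pointers. Put $\psi_c(\beta)=\mathrm{ptr}(\alpha)$ if $B[\beta]$ and $H[\alpha]$ are the same variable $X_\gamma$, and the ports of $\alpha$ and $\beta$ lie in the same component. Otherwise $\psi_c(\beta)$ is undefined.

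Pointers have depth at least $h$, and variables occur at depth at most $h$. This has the following consequence.

> (†) Let $\beta$ be a pointer. A cell $(t,\beta\gamma)$ has a parent if and only if $(t,\beta)$ has one. If the parent of $(t,\beta)$ is $(t-1,\alpha)$, then the parent of $(t,\beta\gamma)$ is $(t-1,\alpha\gamma)$.

Put $\psi_{c_1\cdots c_n}=\psi_{c_1}\circ\dots\circ\psi_{c_n}$, and let the rank of a word $u$ be the size of the image of $\psi_u$. The image of a composite is no larger than the image of either part, so this is a rank function bounded by $K$.

**Step 3: persistent cells.** Suppose now that $w$ is $L$-stable, with common rank $r$. For $0\le t\le n-L$, let $I_t$ be the image of $\psi_{c_{t+1}\cdots c_{t+L}}$. For $1\le t\le n-L$ we have
$$\psi_{c_t}(I_t)=\operatorname{im}\psi_{c_t\cdots c_{t+L}}\subseteq I_{t-1}.$$
By stability, $I_t$ and $\psi_{c_t}(I_t)$ both have $r$ elements. So $\psi_{c_t}$ is defined on all of $I_t$, and maps it injectively into $I_{t-1}$.

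Call a cell $(t,\alpha)$ *persistent* if $t\le n-L$ and $\alpha$ has a prefix in $I_t$. Then:

- (a) The parent of a persistent cell is persistent, and has at least its excess.
- (b) Distinct persistent cells do not have the same parent.

Statement (a) follows from (†) and the inclusion above. For (b), suppose that $(t,\beta\gamma)$ and $(t,\beta'\gamma')$ have the same parent, where $\beta,\beta'\in I_t$. By (†), $\psi_{c_t}(\beta)=\psi_{c_t}(\beta')$, so $\beta=\beta'$. A second use of (†) gives $\gamma=\gamma'$.

**Step 4: the depth before persistence.** Start at a shallow cell and follow parents. Stop at the first persistent cell, or at the root if there is none. We claim that every cell visited has depth at most
$$D_0=h+k(k+L+2)h.$$

The ports visited follow edges of the flow graph backwards. The path therefore splits into at most $k$ stretches, each within one component. Consider a stretch that starts at depth $\delta$.

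If its component has no negative cycle, every walk in the component has weight at least $-kh$. All depths in the stretch are then at most $\delta+kh$.

Otherwise the component is consuming. Cells of negative excess have depth less than $kh$. The first cell of non-negative excess, if there is one, thus has depth at most $\max(\delta,(k+1)h)$. Let it be $(t,\beta)$. If the stretch continues for $L$ more steps, then by (†) it reaches a cell whose pointer is
$$\psi_{c_{t-L+1}\cdots c_t}(\mathrm{ptr}(\beta))\in I_{t-L}.$$
That cell is persistent, so the path stops there. All depths in the stretch are therefore at most $\delta+(k+L+1)h$.

Passing to the next stretch adds at most $h$ to the depth. This proves the claim.

**Step 5: proof of (∗).** Put $D(L)=D_0+kh$. Take two shallow cells of one tree, and let $\zeta$ be their nearest common ancestor. By (a) and Step 4, every non-persistent cell on the two paths to $\zeta$ has depth at most $D_0$. If $\zeta$ is not persistent, then by (a) no cell on these paths is, and we are done.

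If $\zeta$ is persistent, it is the first persistent cell on at least one of the two paths. Otherwise it would have two distinct persistent children, contrary to (b). By Step 4, its depth, and hence its excess, is at most $D_0$. By (a), every persistent cell on either path has excess at most $D_0$, and so has depth at most $D_0+kh$. This proves (∗) for $D=D(L)$. ∎

### Proof of Theorem 2: One stack preserves decidability

Let $C$ be the set of recursive calls without the stack, and let $\mathcal S$ be the set of words that are feasible for the stack alone. The two parts of a call share no variable, so the feasible words of the program are $\mathrm{Feas}(C)\cap\mathcal S$.

We first bound $\lambda(\mathcal S,m)$. Suppose that each call pops and pushes at most $h$ symbols. Regard the stacks in a run of $w\in\mathcal S$ as words, padded at the bottom so that each has length at least $h$. The *type* of a time $t\le|w|-m$ consists of the top $h$ symbols of its stack and the next $m$ letters of $w$. Let $Q$ be the number of types, and suppose that $|w|\ge2^{2Q+1}+m$.

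Choose a time of minimal stack length in $[0,|w|-m]$. Pass to the longer of the two intervals on either side of it, and repeat, making $2Q+1$ choices in all. At least $Q+1$ choices are followed by a move in the same direction. Two of these, $t<t'$, have the same type, and one of the two has minimal stack length on $[t,t']$. Let $v$ be the factor between them, and let $\sigma$ be their common top $h$ symbols.

The part of the shorter stack below $\sigma$ is not touched during $[t,t']$. So there is a word $\eta$ such that $v$ takes $\sigma Z$ to $\sigma\eta Z$ for every $Z$, or takes $\sigma\eta Z$ to $\sigma Z$ for every $Z$. In both cases all powers of $v$ are in $\mathcal S$.

The same $m$ letters $u$ follow $t$ and $t'$. Hence $vu$ is a prefix of $vvv\cdots$, and it contains every factor of that word of length at most $m$. So $v$ is an $m$-loop, and $\lambda(\mathcal S,m)\le2^{2Q+1}+m$.

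We now obtain a computable bound on $\lambda(\mathrm{Feas}(C)\cap\mathcal S,m)$ by induction on the height, using Lemma 2. At height $0$, take the rank function of Lemma 3 and $\mathcal L_L=\mathcal S$. At positive height, take the rank function of Lemma 5 and $\mathcal L_L=\mathrm{Feas}(C^{D(L)})\cap\mathcal S$. The conclusion follows as in Theorem 1. ∎

### Proof of Lemma 6: One more level iterates a divider

Write $\bar x\xrightarrow{i/o}\bar y$ for the call $p(\bar x)\gets p(\bar y)$ with input $i$ and output $o$. At height $0$, use one argument with two constant values. Switch the value at every input tick, and output a tick at every second switch. This is an $f_0$-divider.

Let $T$ be an $f_d$-divider of height $d$, and let $\iota$ be the argument tuple of a good atom. Introduce list symbols of level $d+1$, where a single constructor $[\bar x\mid U]$ puts an argument tuple of $T$ in front of a list. The new divider has four arguments: a phase, a carry bit and two lists.

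For every call $\bar x\xrightarrow{i/o}\bar y$ of $T$, it has the calls
$$
\begin{aligned}
(\mathtt{work},i,[\bar x\mid U],V)&\xrightarrow{0/0}(\mathtt{work},o,U,[\bar y\mid V]),\\
(\mathtt{work},i,[\bar x\mid U],V)&\xrightarrow{1/o}(\mathtt{back},1,[\bar y\mid V],\mathtt{nil}).
\end{aligned}
$$
With $\bar Z$ a tuple of distinct variables, it has the calls
$$
\begin{aligned}
(\mathtt{back},1,[\bar Z\mid U],V)&\xrightarrow{0/0}(\mathtt{back},1,U,[\bar Z\mid V]),\\
(\mathtt{back},1,[\bar Z\mid U],V)&\xrightarrow{1/0}(\mathtt{work},1,[\bar Z\mid V],\mathtt{nil}).
\end{aligned}
$$
Finally, for each bit $i$ and each phase $\varphi$, with opposite phase $\varphi'$, it has the *padding* calls
$$
\begin{aligned}
(\varphi,i,\mathtt{nil},V)&\xrightarrow{0/0}(\varphi,i,\mathtt{nil},[\iota\mid V]),\\
(\varphi,i,\mathtt{nil},V)&\xrightarrow{1/0}(\varphi',1,[\iota\mid V],\mathtt{nil}).
\end{aligned}
$$

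All heads are linear. At level $d+1$, the flow graph has negative loops at the third argument, positive loops at the fourth, and edges from the fourth to the third. At lower levels it is the flow graph of $T$, with places of the list constructor in the role of predicate places, together with loops of weight $0$. So the set is one-way.

Call an atom good if it has a valid phase and carry bit, both its lists consist of good tuples of $T$, and its carry is $1$ in phase $\mathtt{back}$. Condition 1 of Definition 8 holds, and $(\mathtt{work},1,\mathtt{nil},\mathtt{nil})$ is good.

For Condition 2, take a feasible infinite word whose input has period $n$, and consider runs of its prefixes. Once the input is regular, divide time into *rounds* of $n$ steps, each starting just after a tick.

A round starts with carry $1$ and an empty second list. Every step pushes one entry, and the last step moves the resulting list to the third argument. So after one round, whatever the initial atom was, the first list has exactly $n$ entries. From then on no padding call applies.

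The rounds alternate between the two phases. A $\mathtt{work}$ round applies one call of $T$ to each entry. It gives input $1$ to the first entry, passes each output on to the next entry, and emits the output of the last. It also reverses the list, and the following $\mathtt{back}$ round restores the order.

The calls applied to a fixed entry therefore form a feasible infinite word over $T$. By induction on $j$, the output of the $j$th entry has period $f_d^{\,j}(1)$. One step of these words takes $2n$ steps of the new divider. So its output has period $2n\cdot f_d^{\,n}(1)$.

Each stage of the construction multiplies the size by at most a constant. ∎

### Proof of Theorem 3: Complexity of liveness

**Upper bounds.** A suitable levelling can be found in elementary time. The check of Theorem 1 then takes time elementary in $F_{d+2}(E(|C_P|+1))$. The classes $\mathbf F_\alpha$ with $\alpha\ge3$ absorb elementary overheads and the cost of computing their bounds [19, Sections 4 and 5]. So the problem is in $\mathbf F_{d+2}$ for fixed $d\ge1$. Since $d\le|C_P|$, it is in $\mathbf F_\omega$ in general.

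**Lower bounds.** Let $A_1(n)=2n$ and $A_{j+1}(n)=A_j^n(1)$. These functions define the same complexity classes as the $F_j$ [19, Theorem 4.1]. Counter machines simulate Turing machines with elementary overhead [15]. Hence the following problem is $\mathbf F_{d+2}$-hard for fixed $d\ge1$, and Ackermann-hard when $d$ is part of the input:

> Given $n$ in unary, and a deterministic counter machine $M$ that stops in fewer than $A_{d+2}(n)$ steps from its initial configuration, does $M$ accept?

Induction on $d$ gives $f_d\ge A_{d+1}$. Connect $n$ copies of the divider of Lemma 6 in series, with their variables and symbols of positive level renamed apart. A call of the resulting *clock* performs one call of each copy, on separate arguments. The first copy has input $1$, and each later copy takes the output of its predecessor as input.

The clock is one-way of height $d$. It has a feasible infinite word, and in every such word the last output has period
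$$f_d^{\,n}(1)\ge A_{d+2}(n).$$

Add arguments of level $0$ for the state and counters of $M$. Combine each clock call that outputs $0$ with each instruction of $M$. Here the accepting state has an instruction that does nothing, and the rejecting state has no instruction. Combine each clock call that outputs $1$ with a move from the accepting state, with any counter values, to the initial configuration.

Suppose that the resulting program is live. A feasible infinite word has two consecutive ticks, and between them $M$ runs from its initial configuration to its accepting state. So $M$ accepts.

Conversely, suppose that $M$ accepts. Take a feasible infinite word of the clock, and start just after a tick from which its output is regular. Then $M$ has time to accept before every later tick, so the program is live.

Finally, add an argument that is $\mathtt s(Z)$ in each head and $Z$ in each body. This does not change the feasible words, since a run of length $j$ can start with $\mathtt s^j(0)$. The whole reduction takes elementary time. ∎

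### Proof of Proposition 2: Limits of decidability

**Part 1.** Hooper [10] proved that it is undecidable whether a Turing machine has an infinite computation from some configuration, where tapes may have infinitely many non-blank cells. By König's lemma, this is equivalent to having arbitrarily long computations.

Represent states by binary predicates and tape symbols by unary function symbols. An instruction that reads $a$, writes $b$ and changes state from $q$ to $q'$ becomes
$$q(U,a(V))\gets q'(b(U),V)\qquad\text{or}\qquad q(c(U),a(V))\gets q'(U,c(b(V))).$$
The first form is for a move to the right. The second is for a move to the left, with one clause for each tape symbol $c$. Feasible words correspond to finite computations, so Lemma 1 applies.

**Part 2.** Replace each clause $H\gets q'(t_1,t_2)$ of Part 1 by the two clauses
$$H\gets r(U,V,Y,Z,Y,Z),\qquad r(U,V,t_1,t_2,Y,Z)\gets q'(Y,Z),$$
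where $r$ is a new predicate for that clause. Their resolvent is the original clause, so liveness is preserved. The bodies contain no function symbols. If everything is given level $1$, every edge therefore has non-positive weight.

**Part 3.** Write a deterministic counter machine as a binary program over $0$ and $\mathtt s$. Non-termination from a given configuration is undecidable [15]. It is also undecidable whether a counter machine halts from all its configurations [4].

The latter property is equivalent to universal observability of the program. An infinite computation is an infinite rewriting derivation. Conversely, in an infinite rewriting derivation, replace whatever lies beneath the outer successors of each argument by $0$. This gives an infinite computation. ∎

### Verification of Example 2

We use the terminology of [12]. The derivation tree for the head of $P_2$ is a chain $T_0\to\dots\to T_4$, where the rewriting tree $T_i$ has $i+1$ steps. Each step removes one `f` from the first argument. Every loop is therefore guarded by a recursive reducing subterm of the form $\mathtt f(\cdots\mathtt f(X)\cdots)$, and the program is guarded.

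Each transition binds the first argument of the leaf to a term $\mathtt f(X')$ and the second to `a`. So all clause projections are equal, and they contain the head subterm `f(X)`. Once the preceding tree has a loop, the whole projection belongs to the coinductive invariant. Hence $\mathsf{ci}(T_2)=\mathsf{ci}(T_3)\ne\emptyset$, and Condition 2b truncates the observation subtree before $T_4$. These are the hypotheses of [12, Corollary 1], although $P_2$ has no derivation of six steps. ∎
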